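# Faster-than-Nyquist Versus the Best Nyquist Signaling in the Limit of Small Out-of-Band Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares faster-than-Nyquist (FTN) and Nyquist signaling when each is given its best time-limited pulse and symbol rate, at equal time-bandwidth product (TBP) $\Omega$, out-of-band (OOB) fraction $\epsilon$, and signal-to-noise ratio (SNR) $\rho$. We consider a single pulse and uncorrelated symbols as $L=\ln(1/\epsilon)\to\infty$. We assume that $\ln\Omega=o(L)$, that $\Omega$ exceeds $L/\pi$ by at least a constant factor, that $\rho$ is bounded below, and that $\epsilon\rho\sqrt\Omega$ is bounded. Orthogonal signaling then provides asymptotically $(\sqrt\Omega-\sqrt{L/\pi})^2$ dimensions. For long packets ($\Omega/L\to\infty$) we find the exact advantage of FTN. To match its spectral efficiency, the best orthogonal system needs between $\pi/2$ and $2\pi$ times the TBP. The best Nyquist-rate system with any receiver, and the best system with a linear receiver, need between $1$ and $4$ times the TBP. The factors are explicit functions of $\gamma=\lim(\ln\rho)/L$. For short packets ($\Omega$ proportional to $L$), FTN gains a constant factor in rate over orthogonal signaling, and over all Nyquist-rate signaling if $\gamma>0$. These factors are unbounded as $\pi\Omega/L$ approaches $1$.

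## I. Introduction

Faster-than-Nyquist signaling sends pulses more densely than orthogonality allows and leaves the resulting inter-symbol interference (ISI) to the receiver [2]. For a given pulse with excess bandwidth, it has a higher capacity than Nyquist signaling [3]. There is a standing objection to this comparison: the Nyquist system could use a sharper pulse. With unlimited time it could use the sinc pulse, and the gain would vanish.

Short packets change the question, because a sharp pulse is long. Finite blocklength gains of FTN are reported in [4]–[6]. Kim [1] fixed the TBP and the OOB energy, so that the pulse-width is charged to the packet. He found numerically that the gain is largest at low TBP and high SNR.

These comparisons use particular pulses. Pulses have also been optimized numerically, for FTN in [1], [7], [8] and for Nyquist signaling in [9]. To our knowledge, the optimum over all pulses has not been determined for either scheme in the framework of [1]. It has therefore remained unclear whether the gain belongs to FTN or to the choice of baseline.

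We answer this question in the limit of small OOB energy, under assumptions A1 and A2 of Section II. The gain survives optimization and has two sources.

1. Giving up exact orthogonality is worth a factor $\pi/2$ in TBP for long packets. This needs no acceleration.
2. Acceleration is worth a further factor, which rises from $1$ to $4$ with the ratio of the SNR in dB to the OOB suppression in dB. A linear receiver obtains none of it.

For short packets, the first source increases the rate by a constant factor, and so does the second at high SNR. For short packets at high SNR we prove only a lower bound on the FTN gain.

The proofs combine a sharp bound on the spectral edge of a time-limited pulse with a construction that attains it. Potential theory has long been used for related problems in filter design and approximation [10], [11], and the exponent in Theorem 1 is that of approximating the sign function [11]. Windowing a sinc function to obtain a Nyquist pulse is classical, as is rounding a zero density to obtain an entire function [12]. Lemma 2 is a variant of the eigenvalue counts in [13], [14].

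Section II gives the model, and Section III states the results. Sections IV and V contain numerical values and design consequences, and Section VI concludes. Proofs are in the appendices.

## II. FTN Channel Model

### A. Time-bandwidth product and system model

We use the time-limited model of [1], with time scaled so that $2W=1$. The band is $|f|\le1/2$ and the packet lasts $\Omega$.

A *pulse of width $c$* is a real unit-energy function $p$ supported on an interval of length $c$. Its spectrum is $S=|\hat p|^2$. A *system* sends $N$ uncorrelated, zero-mean, unit-variance complex symbols on the shifts $p(t-n/r)$, subject to
$$\int_{|f|>1/2}S(f)\,df\le\epsilon,\qquad D+c\le\Omega,\qquad D\triangleq\frac{N-1}{r}.\tag{1}$$
In white Gaussian noise at SNR $\rho$, the channel is described by
$$\mathbf A=\frac{\rho\Omega}{N}\mathbf H,\qquad H_{mn}=\int S(f)e^{j2\pi f(m-n)/r}df .$$
The eigenvalues of $\mathbf A$ are the SNRs of the parallel channels in [1], and they sum to $\rho\Omega$. Define, in nats per packet,
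$$I=\ln\det(\mathbf I+\mathbf A),\qquad I'=-\sum_n\ln e_n,\qquad e_n=[(\mathbf I+\mathbf A)^{-1}]_{nn}.$$
Here $I/(\Omega\ln2)$ is the quantity $C_{\rm NA}$ of [1]. Corollary 3 relates it to the maximum channel coding rate (MCCR). The quantity $I'$ is the rate of the best linear equalizer, with residual ISI treated as noise. By Hadamard's and Jensen's inequalities,
$$I'\le I\le\Psi(N),\qquad \Psi(n)\triangleq n\ln(1+\rho\Omega/n),\tag{2}$$
with equality when $\mathbf H=\mathbf I$.

### B. Classes of systems

The Nyquist rate of an arbitrary pulse is $1/\max S$. Up to a factor between $1-\epsilon$ and $1$, this is the definition of [15] adopted in [1]. The time-acceleration factor is $\tau=1/(r\max S)$. We take suprema over all $(p,r,N)$ satisfying (1) in four classes.

| Supremum | Systems allowed | Objective |
|---|---|---|
| $I_{\rm orth}$ | all shifts $p(t-n/r)$, $n\in\mathbb Z$, orthogonal | $I$ |
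| $I_{\rm Nyq}$ | any pulse, $\tau\ge1$ | $I$ |
| $I_{\rm lin}$ | any pulse, any $\tau$ | $I'$ |
| $I_{\rm FTN}$ | any pulse, any $\tau$ | $I$ |

Both middle quantities lie between $I_{\rm orth}$ and $I_{\rm FTN}$. The third class includes truncated root-raised cosine pulses with a matched filter, and every scheme that removes ISI with a receive filter.

### C. Dimensional loss and assumptions

The *dimensional loss* of class $X$ is $\eta_X=\Omega-\Psi^{-1}(I_X)$. The class thus performs like $\Omega-\eta_X$ equal parallel channels. Put
$$L=\ln(1/\epsilon),\qquad c_0=L/\pi .$$
The least OOB fraction at width $c$ is attained by the principal prolate spheroidal wave function (PSWF) and equals $e^{-\pi c+O(\ln c)}$ [16]. Hence $c_0$ is asymptotically the width of the shortest admissible pulse.

Limits are taken along sequences $(\Omega,\epsilon,\rho)$ that satisfy the following.

- **A1.** $L\to\infty$, $\ln\Omega=o(L)$, and $\liminf\Omega/c_0>1$.
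- **A2.** $\rho\ge\rho_0$ for a fixed $\rho_0>0$, $\epsilon\rho\sqrt\Omega=O(1)$, and $(\ln\rho)/L\to\gamma$.

Assumption A2 keeps the leakage below the noise and implies $0\le\gamma\le1$. A fixed SNR gives $\gamma=0$.

## III. MCCR of Optimized Systems in the Finite TBP Regime

### A. Orthogonal signaling

**Theorem 1 (Dimension of orthogonal signaling).** Let $\Omega\ge1$ and $\epsilon\le1/20$. Let $c_+<\Omega$ be the width of some pulse that meets the OOB constraint, and put $c_-=\frac1\pi\ln\frac{1}{18\,\Omega\epsilon(L+2)}$. The largest number $N_{\rm orth}$ of symbols in an orthogonal system satisfies
$$\boxed{\left\lfloor(\sqrt\Omega-\sqrt{c_+})^2\right\rfloor+1\le N_{\rm orth}\le(\sqrt\Omega-\sqrt{c_-})^2+1,}$$
where the upper bound requires $c_->0$.

*Proof.* See Appendix B.

### B. Nyquist-rate and FTN signaling

For $0\le b<1$ and $b\le x\le1$, define
$$\varphi(b)=\int_b^1\sqrt{\frac{t^2-b^2}{1-t^2}}\,dt,\qquad \psi_b(x)=\frac1{\varphi(b)}\int_b^x\sqrt{\frac{t^2-b^2}{1-t^2}}\,dt .$$
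Extend $\psi_b$ to an even function equal to $0$ on $[-b,b]$ and to $1$ for $|x|\ge1$.

The pulses we construct have width about $c_0/\varphi(b)$, a flat spectrum on a fraction $b$ of the band, and an edge near $e^{-L\psi_b(2f)}$. The fraction of the band lost to the edge is
$$\beta_0(b)=1-b,\qquad \beta_\gamma(b)=\int_b^1\min\{1,\psi_b(x)/\gamma\}\,dx\quad(\gamma>0).$$
Set
$$\eta^*_\gamma=\Omega-\max_{0\le b<1}\big(1-\beta_\gamma(b)\big)\Big(\Omega-\frac{c_0}{\varphi(b)}\Big).\tag{3}$$

**Theorem 2 (Optimal dimensional losses).** Assume A1 and A2.

1. $\eta_{\rm orth}\sim2\sqrt{c_0\Omega}-c_0$ and $\eta_{\rm Nyq}\sim\eta_0^*$.
2. $\eta_{\rm lin}\le(1+o(1))\eta^*_0$ and $\eta_{\rm FTN}\le(1+o(1))\eta^*_\gamma$.
3. If $\gamma=0$ or $\Omega/L\to\infty$, then
$$\boxed{\eta_{\rm lin}\sim\eta_0^*,\qquad\eta_{\rm FTN}\sim\eta^*_\gamma.}$$

*Proof.* See Appendix E. The next three corollaries are proved in Appendix F.

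**Corollary 1 (Long packets).** Assume A1, A2, and $\Omega/L\to\infty$. Let $\vartheta\in[0,\pi]$ solve $\vartheta-\sin\vartheta=\pi\gamma$, and put
$$g(\gamma)=\frac{\vartheta-\sin\vartheta\cos\vartheta}{4(\vartheta-\sin\vartheta)},\qquad g(0)=1 .$$
Then
$$\boxed{\eta_{\rm orth}\sim2\sqrt{\frac{\Omega L}{\pi}},\qquad \eta_{\rm Nyq}\sim\eta_{\rm lin}\sim\frac2\pi\sqrt{2\Omega L},\qquad \eta_{\rm FTN}\sim\frac2\pi\sqrt{2g(\gamma)\Omega L}.}$$
To match the spectral efficiency of FTN at the same $\epsilon$ and $\rho$, orthogonal signaling needs asymptotically $\pi/(2g(\gamma))$ times the TBP. Nyquist-rate signaling and linear receivers need $1/g(\gamma)$ times the TBP.

**Corollary 2 (Short packets).** Assume A1, A2, and $\Omega/c_0\to\omega<\infty$. Then $\liminf I_{\rm Nyq}/I_{\rm orth}>1$. If $\gamma>0$, then also $\liminf I_{\rm FTN}/I_{\rm Nyq}>1$. For fixed $\gamma$ and $\rho_0$, these lower limits tend to infinity as $\omega\downarrow1$.

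For the next statement, a code must have uncorrelated, zero-mean, unit-variance symbols when averaged over the messages and over any randomness shared with the receiver.

**Corollary 3 (MCCR).** Assume the hypotheses of part 3 of Theorem 2. Let the target block error rate satisfy $P_e\le\Omega^{-1/2}$ and $\ln(1/P_e)=o(L)$. The formulas for $\eta_{\rm orth}$, $\eta_{\rm Nyq}$, and $\eta_{\rm FTN}$ remain valid when $I$ is replaced by the logarithm of the largest code size.

### C. Converse upper-bound

The converse uses two lemmas, proved in Appendix C. Their error terms are uniform over systems.

**Lemma 1 (Spectral edge).** Assume A1. For every pulse of width $c\le\Omega$ that meets the OOB constraint, there is $b\in[0,1)$ such that $c\ge(1-o(1))c_0/\varphi(b)$ and
$$\int_{|f|>x/2+1/\Omega}S(f)\,df\le3\Omega^2e^{-L\psi_b(x)},\qquad b\le x\le1 .$$

Let $\lambda_i$ be the eigenvalues of $\mathbf A$, and put $m(\theta)=\sum_i\min\{1,\lambda_i/\theta\}$.

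**Lemma 2 (Number of usable channels).** Assume the hypotheses of part 3 of Theorem 2. There is $E=o(\sqrt{\Omega L})$ such that every system satisfies, for $0<x\le2$ and $\theta\ge1/\Omega$,
$$m(\theta)\le xD+E+\frac{\rho\Omega}{\theta}\int_{|f|>x/2}S(f)\,df .$$

### D. Achievability lower-bound

One pulse can attain the edge of Lemma 1 and also have a flat top.

**Lemma 3 (Optimal pulse).** Assume A1, fix $b_0>0$, and let $b\in[b_0,1)$ satisfy $c_0/\varphi(b)\le\Omega$. Put $\Delta=1-b$, $\xi=((\ln\Omega)/L)^{1/5}$, and $h=\xi^2\Delta$. There are a pulse of width $(1+O(\xi))c_0/\varphi(b)$ meeting the OOB constraint, and a number $r_b=b-O(\xi\Delta)$ with $r_b\le b/(1+h)$, such that:

(a) $S\le1/r_b$ everywhere, $S\ge1/(2r_b)$ on $|f|\le r_b/2$, and $\int_{|f|>r_b/2}S=O(\xi\Delta)$;

(b) $S\big(x/(2+2h)\big)\ge\exp\big(-L\psi_b(x)-O(\xi L)\big)$ for $|x|\le1$.

*Proof.* See Appendix D.

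## IV. Numerical Results

The table gives the TBP that each class needs, relative to FTN, according to Corollary 1.

| $\gamma$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Nyquist rate or linear receiver | 1 | 1.61 | 2.24 | 3.04 | 4 |
| Orthogonal | $\pi/2$ | 2.52 | 3.52 | 4.77 | $2\pi$ |

With $\epsilon=10^{-4}$, the SNRs of 10 dB and 30 dB used in [1] correspond to the ratios $1/4$ and $3/4$. The entries are limits, and we make no claim about their accuracy at that value of $\epsilon$.

The bounds on orthogonal signaling do apply at finite parameters. The coding example in [1] has $\Omega=132$ and $\epsilon=10^{-4}$. It sends 128 FTN symbols, against 62 for its Nyquist baseline. For the best orthogonal system,
$$91\le N_{\rm orth}\le115 .$$
The lower bound is Theorem 1 with the pulse of width $4$ in [1, Table I]. For the upper bound we use Appendix B. If $c>20$, then $N\le1+112/(1-\epsilon)<114$. If $c\le20$, then (13) gives $y>1.98$, so $c(1-r)>0.63$ and $N\le1+(\sqrt{132}-\sqrt{0.63})^2<116$.

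## V. FTN System Design

This section describes the systems that attain Corollary 1.

### A. Signaling rate

For $\gamma>0$, it suffices to send $2W$ symbols per second, with
$$1-\tau\sim1-b\sim\frac1\pi\sqrt{\frac{2L}{g(\gamma)\Omega}} .$$
Signaling faster than $2W$, as proposed in [1], can improve only lower-order terms of the loss. For $\gamma=0$, no acceleration is needed to this order.

### B. Time-limited pulse design

The pulse-width is $c\sim\eta_{\rm FTN}/2$. Half of the loss is therefore spent in time and half in frequency. On a dB scale, the spectral edge tends to a cycloid:
$$f/W=b+(1-b)\frac{1-\cos t}{2},\qquad \psi_b(f/W)\to\frac{t-\sin t}{\pi},\qquad 0\le t\le\pi .$$

### C. Receiver design

The gain from acceleration comes from the part of the edge that is far below the passband but above the noise. Under linear equalization, these weak frequencies lower the SNR of almost every symbol. This is why the factor $1/g(\gamma)$ requires a nonlinear receiver.

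## VI. Conclusion

In the limit of small OOB energy, FTN keeps an advantage over the best orthogonal system. It also beats the best Nyquist-rate system when the SNR in dB is a positive fraction of the OOB suppression in dB. For long packets, these advantages reach factors of $2\pi$ and $4$ in TBP. The exact FTN optimum for $\gamma>0$ and $\Omega=O(L)$ is not determined here, nor is the behavior at fixed $\epsilon$.

## Appendix A. Preliminaries

We write $\Delta=1-b$ and $\ell=\ln\rho$. The letter $C$ denotes constants, and asymptotic inequalities are asserted for large $L$. A function has *type $\sigma$* if it is entire of exponential type at most $\sigma$.

**Factorization.** An integrable function has type $2\pi c$ exactly when its Fourier transform vanishes outside $[-c,c]$ (Paley–Wiener). If it is also even and nonnegative, it equals $|\hat p|^2$ for a real $p$ supported on an interval of length $c$ [17], [18].

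**Szegő's inequalities.** Let $\mathbf T_N(u)$ be the $N\times N$ Toeplitz matrix with symbol $u$. For a real Lipschitz function $V$ of period $1$, with Fourier coefficients $V_k$,
$$NV_0\le\ln\det\mathbf T_N(e^V)\le NV_0+\sum_{k\ge1}k|V_k|^2 .\tag{4}$$
Indeed, $\ln\det\mathbf T_N(e^V)-NV_0$ is nonnegative and increases to the last sum [19, Chs. 2 and 6].

**Maximum principle.** Let $Q_b(z)=\sqrt{(z^2-b^2)/(z^2-1)}$, with the principal root. Put $U_b(z)=\operatorname{Im}\int_0^zQ_b$ in the upper half-plane, and $U_b(\bar z)=U_b(z)$. Then $U_b$ is continuous and even, $U_b(z)=|\operatorname{Im}z|+O(1)$, and $U_b=-\varphi(b)\psi_b$ on $\mathbb R$. Its normal derivative $\operatorname{Re}Q_b$ vanishes on $b<|x|<1$. Hence $U_b$ is harmonic off the real set $\{|x|\le b\}\cup\{|x|\ge1\}$.

Let $F$ have type $\sigma$ and be bounded on $\mathbb R$. Then $\ln|F|-\sigma U_b$ is bounded above, and it is subharmonic off that set. Suppose that $|F|\le1$ on $[-b,b]$ and $|F|\le e^{-\sigma\varphi(b)}$ on $|x|\ge1$. The Phragmén–Lindelöf principle then gives
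$$|F(x)|\le e^{-\sigma\varphi(b)\psi_b(x)},\qquad x\in\mathbb R .\tag{5}$$
For any $F$ of type $\sigma$ bounded on $\mathbb R$, the same argument with $\operatorname{Re}\sqrt{a^2-z^2}$ gives
$$\sup_{\mathbb R}|F|\le e^{\sigma a}\sup_{|x|\ge a}|F| .\tag{6}$$

**The edge profile.** The function $\varphi$ decreases continuously and strictly from $1$ to $0$. We have
$$\Delta<\varphi(b)\le\tfrac\pi2\Delta\quad(0<b<1),\qquad 1-\varphi(b)=O(b^2\ln(1/b))\quad(b\to0).\tag{7}$$
For the upper bound, note that the integrand is $\sqrt{(t-b)/(1-t)}$ times a factor in $[\sqrt b,1]$. For the other claims, substitute $t=t(u)=\sqrt{\sin^2u+b^2\cos^2u}$ to obtain
$$\varphi(b)=(1-b^2)\int_0^{\pi/2}\frac{\sin^2u}{t(u)}\,du .$$
Since $\int_0^{\pi/2} t(u)\,du<1+b$, Cauchy–Schwarz gives $\varphi(b)>\Delta$. The last claim follows from $0\le\sin u-\sin^2u/t(u)\le\min\{\sin u,\,b^2/\sin u\}$.

At $t=b+v$, the integrand defining $\varphi$ is at least $v/\Delta$. Hence $\psi_b(b+v)\ge v^2/(\pi\Delta^2)$. Let $x_b$ be the inverse of $\psi_b$ on $[b,1]$, extended by $x_b(t)=1$ for $t\ge1$. It is concave because $\psi_b$ is convex there. Therefore
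$$x_b(t+\zeta)-x_b(t)\le2\sqrt\zeta\,\Delta,\qquad \Delta/10\le\beta_\gamma(b)\le\Delta .\tag{8}$$
For $\gamma>0$ we also have $\beta_\gamma(b)=\gamma^{-1}\int_0^\gamma(1-x_b(t))\,dt$.

**The loss function.** Put $K(c,\beta)=\Omega-(1-\beta)(\Omega-c)$. On $[0,\Omega]\times[0,1]$ it is nondecreasing in both arguments and at least $\max\{c,\beta\Omega\}$. With (7) and (8), this gives
$$\tfrac14\sqrt{c_0\Omega}\le\eta_\gamma^*\le\eta_0^*\le2\sqrt{c_0\Omega}-c_0 .\tag{9}$$
Also $K(tc,t\beta)\ge tK(c,\beta)$ for $0\le t\le1$. On the same domain, it follows that
$$c\ge tc_0/\varphi(b)\ \text{ and }\ \beta\ge t\beta_\gamma(b)\quad\Longrightarrow\quad K(c,\beta)\ge t\eta^*_\gamma .\tag{10}$$

**Nats and dimensions.** Since $\rho\ge\rho_0$, we have $\Psi'(n)\ge C^{-1}\ln(2+\rho)$ for $n\le3\Omega$. By (9), errors of $o(\sqrt{\Omega L}\ln(2+\rho))$ nats are therefore negligible. If $\gamma>0$, then $\Omega/\rho\to0$, and
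$$\Psi(\Omega-\eta)=(\Omega-\eta)\ell+O(\eta)+o(1),\qquad0\le\eta<\Omega .\tag{11}$$

Finally, with $\hat v(\nu)=\sum_nv_ne^{-j2\pi n\nu}$,
$$e_n=\max_{\mathbf v\ne0}\frac{|v_n|^2}{\mathbf v^\dagger(\mathbf I+\mathbf A)\mathbf v},\qquad \mathbf v^\dagger\mathbf H\mathbf v=\int S(f)|\hat v(f/r)|^2df .\tag{12}$$

## Appendix B. Proof of Theorem 1

*Lower bound.* Put $r=1-\sqrt{c_+/\Omega}$. Dilate the given pulse to a pulse $q$ of width $c=c_+/(1-r)$. At most $\epsilon$ of its energy lies outside $|f|\le(1-r)/2$.

The function $S=r^{-1}\mathbf 1_{[-r/2,r/2]}*|\hat q|^2$ thus meets the OOB constraint. Its inverse transform is $\operatorname{sinc}(rt)$ times the autocorrelation of $q$. This vanishes outside $[-c,c]$ and at all nonzero multiples of $1/r$. Factorization gives an orthogonal pulse of width $c$, and $r(\Omega-c)=(\sqrt\Omega-\sqrt{c_+})^2$.

*Upper bound.* Shifts by $c$ are always orthogonal, so we may assume $r\ge1/c$. Orthogonality means that $r\sum_kS(f+kr)=1$ almost everywhere. In particular, $S\le1/r$ and $r\le1/(1-\epsilon)$.

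Put $\sigma=2\pi c$, $\delta=1/\sigma\le r$, $a=(1-r)_+/2$, and $y=\sigma a=\pi c(1-r)_+$. Define
$$G(x)=r\sum_{k\ge0}\int_x^{x+\delta}S(f+r/2+kr)\,df .$$
The partial sums have type $\sigma$ and lie in $[0,\delta]$ on $\mathbb R$. They are thus bounded by $\delta e^{\sigma|\operatorname{Im}z|}$, and $G$ has type $\sigma$ by Vitali's theorem.

For $x\ge a$, the integrals cover disjoint frequency intervals above $1/2$. Since $S$ is even, $0\le G(x)\le r\epsilon/2$. For $x\le-a-\delta$, the terms with $k<0$ likewise give $0\le\delta-G(x)\le r\epsilon/2$.

Hence $|G(x-\delta)-G(x)|\le r\epsilon/2$ for $|x|\ge a+\delta$. By (6), this difference is at most $r\epsilon e^{y+1}/2$ on all of $\mathbb R$. Starting at $-a-\delta$, the function $G$ falls by at least $\delta-r\epsilon$ in at most $2y+2$ steps of length $\delta$. It follows that
$$2\pi e\,rc\,\epsilon\,(y+2)e^y\ge1 .\tag{13}$$

Since $2\pi er\le18$ and $c\le\Omega$, this gives $y\ge\pi c_-$ if $y\le L$. The same bound is trivial if $y>L$. Thus $c(1-r)\ge c_-$, and
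$$N-1\le(1-c_-/c)(\Omega-c)\le(\sqrt\Omega-\sqrt{c_-})^2 .\qquad\blacksquare$$

## Appendix C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $W'=1/2+1/\Omega$. Let $F(x)$ be the integral of $S$ over the window $[W'x-1/\Omega,\,W'x+1/\Omega]$. Then $F$ has type $\sigma=2\pi W'c\le\pi(c+2)$. It lies in $[0,1]$ on $\mathbb R$ and is at most $\epsilon$ for $|x|\ge1$.

At most $\Omega$ windows cover the band, so (6) gives $1-\epsilon\le\Omega\epsilon e^\sigma$. Hence $\sigma\ge L'\triangleq L-\ln(2\Omega)$. Choose $b$ with $\sigma\varphi(b)=L'$. This gives the bound on $c$.

By (5), $F(x)\le e^{-L'\psi_b(x)}\le2\Omega e^{-L\psi_b(x)}$. Cover $W'x\le|f|\le1/2$ by at most $\Omega$ windows with centers of modulus at least $W'x$. Adding the OOB energy $\epsilon\le e^{-L\psi_b(x)}$ proves the tail bound. $\blacksquare$

*Proof of Lemma 2.* Put $s=\ln(2+\rho)+4\ln\Omega$. The hypotheses give $s=O(L)$ and $s=o(\Omega)$. Thus $s\ln(\Omega/s)=o(\sqrt{\Omega L})$, and it suffices to prove the lemma with $E=Cs\ln(\Omega/s)$.

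The number $m(\theta)$ is the minimum of $\operatorname{rank}\mathbf P+\theta^{-1}\operatorname{tr}((\mathbf I-\mathbf P)\mathbf A)$ over orthogonal projections $\mathbf P$. Split $\mathbf A=\mathbf A_1+\mathbf A_2$ according to $|f|\le x/2$ and $|f|>x/2$. Then $m(\theta)\le m_1(\theta)+\theta^{-1}\operatorname{tr}\mathbf A_2$, where $m_1$ refers to $\mathbf A_1$. The trace term is the last term in the lemma. It remains to show that $m_1(\theta)\le xD+E$.

Suppose that $D<1$. Let $\mathbf P$ project onto polynomial sequences of degree less than $k=\lceil s\rceil$. Taylor's formula for $e^{j2\pi ft}$ gives $\operatorname{tr}((\mathbf I-\mathbf P)\mathbf A_1)\le\rho\Omega((2\pi)^k/k!)^2\le\theta$. Hence $m_1(\theta)\le k+1$.

Suppose that $D\ge1$, so that $r\le N$. Refine the symbol grid to the rate $r'=r\lceil4/r\rceil\in[4,5N]$, with $N'=r'D+1$ points. Let $\mathbf T=\mathbf T_{N'}(\mathbf 1_{|\nu|\le x/(2r')})$, with eigenvalues $\mu_i\in[0,1]$. Their sum is $N'x/r'\le xD+1$.

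Since $S\le c\le\Omega$, the matrix $\mathbf A_1/\theta$ is dominated by a principal submatrix of $5\rho\Omega^3\mathbf T$. By interlacing,
$$m_1(\theta)\le\sum_i\min\{1,e^s\mu_i\}.$$

Put $h=s/\Omega$. Let $v$ be the trapezoid equal to $1$ on $|f|\le x/2$ and to $0$ on $|f|\ge x/2+h$. Then $|\hat v(t)|\le\min\{3,|t|^{-1},h^{-1}t^{-2}\}$.

Take $V(\nu)=2s\,v(r'\nu)$ on $|\nu|\le1/2$, so that $V_k=2s\,\hat v(k/r')/r'$. Splitting the sum at $k=r'$ and $k=r'/h$ gives $\sum_{k\ge1} k|V_k|^2\le Cs^2\ln(1/h)$.

Define $\chi(\mu)=(2s)^{-1}\ln(1+(e^{2s}-1)\mu)-\mu$. Because $\mathbf I+(e^{2s}-1)\mathbf T\preceq\mathbf T_{N'}(e^V)$, inequality (4) yields
$$\sum_i\chi(\mu_i)\le N'h/r'+Cs\ln(1/h)=O(s\ln(\Omega/s)).$$
The function $\chi$ is concave, vanishes at $0$ and $1$, and satisfies $\chi(e^{-s})\ge1/4$. Hence $\min\{1,e^s\mu\}\le\mu+4\chi(\mu)$ on $[0,1]$. Summing over $i$ completes the proof. $\blacksquare$

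## Appendix D. Proof of Lemma 3

Put $\Lambda=(1+\xi)L$ and $\sigma=\Lambda/\varphi(b)$. Then $\sigma\le2\pi\Omega$, $\sigma$ has the order of $L/\Delta$, and $\Delta\ge1/\Omega$. Also $\xi\to0$ and $\ln\Omega=o(\xi L)$.

*Step 1: a function with the required edge.* Let $n(t)=\frac{\sigma}{2\pi}\int_0^t\operatorname{Re}Q_b$, which is at most $\sigma t$. Then
$$\frac\sigma2U_b(z)=\int_0^\infty\ln|1-z^2/t^2|\,dn(t).$$
Indeed, both sides have the same Laplacian. The right side minus the left is harmonic, even, and at most a constant times $1+|z|$. It is therefore constant, and it vanishes at $0$.

Let $t_k$ be the first point where $n(t)=k$, and put $F(z)=\prod_{k\ge1}(1-z^2/t_k^2)$. For nonreal $z$, integration by parts gives
$$\ln|F(z)|-\frac\sigma2U_b(z)=\int_0^\infty\big(n(t)-\lfloor n(t)\rfloor\big)\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)dt .$$
The first factor lies between $0$ and $\min\{1,\sigma t\}$. On $t\le2|z|+2$, bound the three fractions separately. Beyond that point their sum is $O(|z|^2/t^3)$. The integral is thus $O(\ln(\Omega(2+|z|)))$ whenever $\operatorname{Im}z\ge\Omega^{-2}$. Since $|F(z)|\le F(j|z|)$, the function $F$ has type $\sigma/2$.

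Put $M(x)=F(x+j\Omega^{-2})F(x-j\Omega^{-2})$. It has type $\sigma$ and is even and positive on $\mathbb R$. The bound $|Q_b(z)|^2\le1+1/\operatorname{Im}z$ shows that $\sigma|U_b(x+j\Omega^{-2})-U_b(x)|=O(1)$. Hence, for an absolute constant $C_1$,
$$|\ln M(x)+\Lambda\psi_b(x)|\le C_1\ln(\Omega(2+|x|)),\qquad x\in\mathbb R.\tag{14}$$

*Step 2: flattening the top.* We use the windows
$$w_{k,a}(x)=\Big(\frac{\sin(4x/a)}{4x/a}\Big)^{2k}.$$
Such a window has type $8k/a$ and is at most $\min\{1,(a/(4|x|))^{2k}\}$. It is at least $1/2$ for $|x|\le a/(4\sqrt k)$.

Take $\delta=\xi^4\Delta\ge\Omega^{-2}$ and $k=\lceil(C_1+6)\ln\Omega\rceil$. For $|y|\le b$, let $q_y$ be the probability density proportional to $w_{k,\delta}(x-y)M(x)$. It has type $(1+O(\xi))\sigma$. Integrating over the part of $[-b,b]$ near $y$ shows that its normalizing integral is at least $\Omega^{-C_1-4}$. By (14),
$$\int_{|x-y|>\delta}q_y\le\Omega^{-10},\qquad\int_{|x|>1}q_y\le\Omega^Ce^{-\Lambda}=o(\epsilon).\tag{15}$$

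Fix an integer $k_1$ with $2k_1\ge C_1+2$, and define
$$P_0(x)=\frac1{2h}\int_{-b}^b\int_{x-h}^{x+h}q_y(u)\,du\,dy,\qquad P_1(x)=\Omega^{-C_1-10}M(x)\Big(\frac{\sin x}{x}\Big)^{2k_1}.$$
Since $\delta/h=\xi^2$, (15) gives $P_0\le1+2\xi^2$ everywhere and $P_0\ge1-2\xi^2$ on $|x|\le b-h$. Put $P=(P_0+P_1)/(1+3\xi^2)$. By (14) and (15), this even function has the following properties:

- $0\le P\le1$ everywhere, and $P\ge1-5\xi^2$ on $|x|\le b-h$;
- $\int_{|x|>b-h}P=O(h)$ and $\int_{|x|>1+h}P=o(\epsilon)$;
- $P\ge\Omega^{-C}e^{-\Lambda\psi_b}$ on $[-1,1]$.

*Step 3: confining the ripple to the edges.* Put $d=\Delta/\xi$. If $d\ge1/4$, set $B=0$. Otherwise, let $B$ be the convolution of $\mathbf 1_{|x|\le1-2d}$ with the probability density proportional to $w_{\lceil L\rceil,d}$. That density has mass at most $\epsilon^2$ outside $[-d,d]$. In both cases $B$ has type $O(\xi\sigma)$, and
$$0\le B\le1,\qquad\int_{-1}^1(1-B)\le8d,\qquad\int_{|x|>b-h}B\le2\epsilon^2 .$$

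Set $G=B+(1-B)P$. It has type $(1+O(\xi))\sigma$ and satisfies $P\le G\le1$. Since $1-G=(1-B)(1-P)$,
$$\int_{|x|\le b-h}(1-G)\le40\xi^2d=O(\xi\Delta).$$
Moreover, $\int_{|x|>b-h}G=O(h)$ and $\int_{|x|>1+h}G=o(\epsilon)$. Thus $Z\triangleq\int G=2b+O(\xi\Delta)$.

Finally, put
$$S(f)=\frac{2(1+h)}{Z}\,G\big(2(1+h)f\big),\qquad r_b=\frac{\min\{b-h,\,Z/2\}}{1+h}.$$
Factorization gives a pulse of width $(1+O(\xi))\sigma/\pi$ with spectrum $S$. Its OOB fraction is $o(\epsilon)$, because $Z\ge b_0$. The estimates on $G$ give (a), and $G\ge P$ gives (b). $\blacksquare$

## Appendix E. Proof of Theorem 2

Under A1 we can take $c_\pm\sim c_0$ in Theorem 1, which gives $\eta_{\rm orth}$. For the remaining claims, we may pass to a subsequence on which $\Omega/c_0\to\omega\in(1,\infty]$.

### A. Achievability

If $\omega<\infty$, fix any $b\in(0,1)$ with $1/\varphi(b)<\omega$. By continuity, such values approach the maximum in (3). If $\omega=\infty$, let $b$ be the maximizer for the loss in question, $\eta_0^*$ or $\eta_\gamma^*$. Then (8) and (9) give $b\to1$ and $c_0/\varphi(b)=o(\Omega)$.

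Use the pulse of Lemma 3 with $N=\lfloor r(\Omega-c)\rfloor+1$.

*Nyquist rate and linear receiver.* Take $r=r_b$, so that $\tau\ge1$. On $|\nu|\le1/2$, the function $u(\nu)=rS(r\nu)$ lies in $[1/2,1]$, and $\int(1-u)=O(\xi\Delta)$. By (12) and Cauchy–Schwarz,
$$e_n\le\int_{-1/2}^{1/2}\frac{d\nu}{1+(\rho\Omega/N)u(\nu)}\le\frac{1+O(\xi\Delta)}{1+\rho\Omega/N}.$$
Thus $I\ge I'\ge\Psi(N)-O(\xi\Delta\Omega)$. The loss is at most
$$K(c,1-r_b)+O(\xi\Delta\Omega)=(1+o(1))K(c_0/\varphi(b),\Delta).$$
This proves the upper bounds on $\eta_{\rm Nyq}$ and $\eta_{\rm lin}$, and on $\eta_{\rm FTN}$ when $\gamma=0$.

*FTN with $\gamma>0$.* Take $r=1$. Since $N\le\Omega$, (4) gives
$$I\ge(\Omega-c)\int_{-1/2}^{1/2}\ln(1+\rho S(f))\,df .$$
By Lemma 3(a), the range $|f|\le r_b/2$ contributes at least $r_b\ell-O(\xi\Delta)$ to the integral. By Lemma 3(b), the disjoint range $b\le2(1+h)|f|\le1$ contributes at least
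$$\int_b^1(\ell-L\psi_b(x))_+\,dx-O(\xi L\Delta).$$
Hence $I\ge(\Omega-c)\,\ell\,(1-\beta_\gamma(b)-o(\Delta))$. Now (8) and (11) give the upper bound on $\eta_{\rm FTN}$.

### B. Converse

Take any sequence of systems, with $b$ from Lemma 1. Fix a small $\zeta>0$, which we let tend to $0$ at the end of each case. Put $x_1=x_b(\zeta)+2/\Omega$. By Lemma 1, (8), and (10),
$$\int_{|f|>x_1/2}S\le3\Omega^2e^{-\zeta L},\qquad (x_1+\zeta\Delta)D\le\Omega-(1-3\sqrt\zeta)\eta_0^*+2 .\tag{16}$$

*Nyquist rate.* The tail in (16) is at most $1/\Omega$. Therefore $1/r\ge\max S\ge(1-1/\Omega)/x_1$, and $N\le x_1D+O(1)$. The claim follows from (2) and (16).

From now on, assume the hypotheses of part 3. Lemma 2 with $x=1$ gives
$$m(\theta)\le D+E+C\sqrt\Omega/\theta,\qquad\theta\ge1/\Omega .\tag{17}$$

*The case $\gamma=0$.* Apply Lemma 2 with $x=x_1$ and $\theta=1/\Omega$. The tail term is at most $3\rho\Omega^4e^{-\zeta L}=o(1)$, so $\bar m\triangleq m(1/\Omega)\le x_1D+E+1$.

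At most $\bar m$ eigenvalues exceed $1/\Omega$, and the others sum to at most $\bar m/\Omega$. By concavity, $I'\le I\le\Psi(\bar m)+O(1)$. Now (16) gives the converse for both FTN and linear receivers.

*FTN with $\gamma>0$.* Let $n(\theta)\le m(\theta)$ be the number of eigenvalues above $\theta$. Then $I=\int_0^\infty n(\theta)(1+\theta)^{-1}d\theta$ and $\int_0^\infty n(\theta)\,d\theta=\rho\Omega$. Consequently,
$$\Psi(\Omega)-I\ge\int_0^\rho(\Omega-n(\theta))\Big(\frac1{1+\theta}-\frac1{1+\rho}\Big)d\theta .\tag{18}$$
By (17) and the identity $\int_0^{1/\Omega}n=m(1/\Omega)/\Omega$, the range $\theta\le1$ contributes at least $-O(E+\sqrt\Omega\ln\Omega)$. This is negligible.

For $1\le\theta\le\rho$, write $\theta=\rho e^{-tL}$. If $t+\zeta\le1$, apply Lemmas 1 and 2 with the bandwidth $x_b(t+\zeta)+2/\Omega$. The tail term is then at most $3\Omega^3e^{-\zeta L}$. If $t+\zeta>1$, use (17). In both cases (8) gives
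$$\Omega-n(\theta)\ge K(c,1-x_b(t))-2\sqrt\zeta\,\Delta\Omega-o(\sqrt{\Omega L}).\tag{19}$$

Put $K_\gamma=K(c,\beta_\gamma(b))$. It is at least $\max\{c,\Delta\Omega/10\}$, and by (10) it is at least $(1-o(1))\eta_\gamma^*$. The right side of (19) is therefore $O(K_\gamma)$ in absolute value.

On $[1,\rho]$, the weight in (18) differs from $1/\theta$ by at most $2$ in $L^1$ norm. Since $K$ is affine in its second argument, integrating (19) gives
$$\Psi(\Omega)-I\ge(1-20\sqrt\zeta-o(1))\,\ell K_\gamma .$$
The converse follows from (11).

*Linear receiver with $\gamma>0$.* Here $\eta_0^*=o(\Omega)$, so we need only consider systems with $I'\ge(1-o(1))\Omega\ell$. Since $I\le m(1)\ln(e+\rho\Omega)$, (17) forces $c=o(\Omega)$. Lemma 1 and (7) then give $L/\Delta=o(\Omega)$.

If $r\le x_1+\zeta\Delta$, the claim follows from (2) and (16). We show that $r>x_1+\zeta\Delta$ is impossible when $\zeta<\gamma$.

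Put $k=\lceil L\rceil$ and $J=\lceil3r/(r-x_1)\rceil$. Let $\kappa_i$ be the Fourier coefficients of
$$\Big(\frac{\sin\pi J\nu}{J\sin\pi\nu}\Big)^{2k}.$$
They are nonnegative and sum to $1$. They vanish for $|i|/r>c_1\triangleq3k/(\zeta\Delta)=o(\Omega)$. The largest is $\kappa_0\ge1/(2kJ)\ge1/\Omega$.

Consider a symbol $n$ at time distance at least $c_1$ from the first and last symbols. Use $v_i=(-1)^i\kappa_{i-n}$ in (12). We have $\|\mathbf v\|\le1$ and $|\hat v|\le1$, and $|\hat v(f/r)|\le3^{-2k}$ for $|f|\le x_1/2$. By (16), $\mathbf v^\dagger\mathbf A\mathbf v\le4\rho\Omega^3e^{-\zeta L}$. Hence
$$-\ln e_n\le(\gamma-\zeta+o(1))L .$$
Now $-\ln e_n\le(1-e_n)(1-\ln e_n)$, and $\sum_n(1-e_n)\le m(1)\le(1+o(1))\Omega$. These interior symbols therefore contribute at most $(\gamma-\zeta+o(1))\Omega L$ to $I'$.

Let $\mathbf A_e$ be the principal submatrix for the symbols within $c_1$ of one end. The corresponding block of $(\mathbf I+\mathbf A)^{-1}$ dominates $(\mathbf I+\mathbf A_e)^{-1}$. By Hadamard's inequality, these symbols contribute at most $\ln\det(\mathbf I+\mathbf A_e)$.

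They form a system of span at most $c_1$, whose matrix dominates $\mathbf A_e$. By (17), their contribution is at most $(c_1+E+C\sqrt\Omega)\ln(e+\rho\Omega)=o(\Omega L)$.

Altogether $I'\le(1-\zeta/\gamma+o(1))\Omega\ell$, which is a contradiction. $\blacksquare$

## Appendix F. Proofs of the Corollaries

*Corollary 1.* The maximizer in (3) tends to $1$. Substitute $x=b+\Delta(1-\cos t)/2$ and use the factorization of the integrand given after (7). This yields $\varphi(b)\sim\pi\Delta/2$, and $\psi_b(x)\to(t-\sin t)/\pi$ uniformly. For $\gamma>0$,
$$\frac{\beta_\gamma(b)}{\Delta}\to\frac1{\pi\gamma}\int_0^\vartheta\frac{1+\cos t}{2}(1-\cos t)\,dt=g(\gamma).$$
Hence
$$\eta_\gamma^*\sim\min_{\Delta>0}\Big\{\frac{2c_0}{\pi\Delta}+g(\gamma)\Omega\Delta\Big\}=\frac2\pi\sqrt{2g(\gamma)\Omega L}.$$
The minimizer gives the parameters in Section V. The spectral efficiency $I_X/\Omega$ depends only on $\rho$ and $\eta_X/\Omega$, and it decreases in the latter. Equating the relative losses gives the TBP factors. $\blacksquare$

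*Corollary 2.* Put $d_\gamma=\max_b(1-\beta_\gamma(b))(\omega-1/\varphi(b))$. By Theorem 2, the ratio $(\Omega-\eta_X)/c_0$ tends to $d_0$ for Nyquist-rate signaling, and its lower limit is at least $d_\gamma$ for FTN. For orthogonal signaling it tends to
$$d_{\rm orth}=(\sqrt\omega-1)^2=\max_b\,b\Big(\omega-\frac1{1-b}\Big).$$
By (7), $d_0>d_{\rm orth}$. For $\gamma>0$ we have $\beta_\gamma<\beta_0$, so $d_\gamma>d_0$.

Let $\omega=1+u$ with $u\to0$. Then $d_{\rm orth}\le u^2/4$, while $b=u^{2/3}$ and (7) give $d_0\ge(1-o(1))u^{5/3}$. Every $b$ with $1/\varphi(b)\le\omega$ tends to $0$, so $d_0=o(u)$. For $\gamma>0$, we have $d_\gamma\ge(1-\beta_\gamma(0))u$ with $\beta_\gamma(0)<1$. Both ratios of dimensions therefore diverge.

To pass to rates, note that $\ln(1+s)/\ln(1+ks)$ increases in $s$ for $k>1$. For $kn\le\Omega$, this gives
$$\frac{\Psi(kn)}{\Psi(n)}\ge\frac{k\ln(1+\rho_0)}{\ln(1+k\rho_0)}.$$
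The right side exceeds $1$ and tends to infinity with $k$. $\blacksquare$

*Corollary 3.* Let $\mathcal C$ be a code for a given system. Gaussian symbols maximize mutual information for a given covariance, so Fano's inequality gives $(1-P_e)\ln|\mathcal C|\le I+\ln2$. Since $I\le\Psi(\Omega)$ by Theorem 2,
$$\ln|\mathcal C|\le I+O(\sqrt\Omega\ln(2+\rho)).$$

For achievability, use a shared i.i.d. Gaussian codebook. Its information density $\imath$ satisfies, for $|u|\le1/2$,
$$\mathbb E\,e^{u(\imath-I)}=\prod_i\Big(1-\frac{u^2\lambda_i}{1+\lambda_i}\Big)^{-1}\le e^{2u^2m(1)}.$$
By (17), $m(1)=O(\Omega)$. Chernoff's bound gives $P[\imath\le I-t]\le P_e/2$ for $t=C\sqrt{\Omega\ln(2/P_e)}$.

Threshold decoding has error probability at most $P[\imath\le I-t]+|\mathcal C|e^{t-I}$ [20]. Thus $\ln|\mathcal C|\ge I-o(\sqrt{\Omega L})$ is achievable. Both errors are negligible by Appendix A. $\blacksquare$
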